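\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\val}[1]{\llbracket #1 \rrbracket}
\newcommand{\OLP}{\mathit{OL}^+}
\newcommand{\SCP}{\mathit{SC}^+}
\newcommand{\CFP}{\mathit{CF}^+}

\title{A Short Proof for Orthologic Subtyping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guilloud and Kun\v{c}ak showed that entailment from $m$ ground assumptions, in
ortholattices with covariant, contravariant and invariant function symbols, is
decidable in time $O(n^2(1+m))$ on inputs of size $n$. Their proof rests on a
syntactic cut elimination with many cases. We give a short, self-contained proof
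of the same theorem. Following the semantic method of Maehara and Okada, we turn
the table computed by the algorithm into a finite model. Completeness then comes
from one induction on terms, with two cases. The partial cut elimination theorem
of Guilloud and Kun\v{c}ak follows as a corollary.
\end{abstract}

\section{Introduction}

Types with unions, intersections and negations are naturally ordered by
subtyping. If this order obeys all the laws of Boolean algebra, comparing two
types is coNP-complete. Ortholattices omit distributivity, and comparison then
takes polynomial time. Guilloud and Kun\v{c}ak~\cite{GK25} proposed ortholattices
as a foundation for type systems. They represent type constructors by functions
with a declared variance in each argument, and subtyping declarations by ground
axioms. Their main theorem decides subtyping under a finite set $A$ of such axioms
in time $O(n^2(1+|A|))$.

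The algorithm is simple: it closes a table of pairs of subterms under a few
rules. The difficulty is to show that the table misses nothing, because general
transitivity is not among the rules. The proof in~\cite{GK25} first shows, with a
quotient of the term algebra, that a sequent calculus with cut is complete. It
then removes cuts by examining the last rules of both premises. That paper prints
some of the cases, and refers to~\cite{GK24} and to a Rocq development for the
others. Such arguments are delicate. Even without axioms and function symbols,
the formal proof in~\cite{GP25} uses nested inductions on formulas and
derivations, has about 200 cases, and revealed a case missing from~\cite{GK24}.

We show instead that the table describes its own countermodel. The table is a
symmetric relation on annotated subterms, and the closed sets of this relation
form an ortholattice. Once the function symbols are suitably interpreted in it,
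one fact remains to be checked:
\begin{center}
\emph{every annotated subterm is an element of its own value.}
\end{center}
Both the truth of the axioms and the completeness of the table follow from this
fact in a few lines. The rules and the reduction to Horn clauses are those
of~\cite{GK25}. The idea of building a model from cut-free provability is due to
Maehara~\cite{Mae91} and Okada~\cite{Oka02}; see Section~\ref{sec:related}.

\paragraph{Contributions}
\begin{enumerate}
\item We prove the entailment theorem of~\cite{GK25} for any finite set of ground
axioms and for function symbols of any arity and variance
(Sections~\ref{sec:entailment} and~\ref{sec:algorithm}). The proof uses no cut
elimination procedure, no quotient algebra and no external theorem.
\item The same argument gives completeness, partial cut elimination and the
subterm property for the calculi of~\cite{GK25} (Corollary~\ref{cor:cut}).
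\end{enumerate}
The normalization algorithm of~\cite{GK25} is a separate result, which we do not
treat.

\section{Preliminaries on Ortholattices with Functions}

We write $0$ and $1$ for the bounds of a lattice and reserve $\perp$ for
orthogonality. Order and negation apply to tuples coordinatewise.

\begin{definition}[Ortholattices]
An \emph{ortholattice} is a bounded lattice with an order-reversing involution
$\neg$ such that $u\land\neg u=0$ for all $u$. The De Morgan laws and
$u\lor\neg u=1$ follow, and this definition is equivalent to the equational one.
\end{definition}

\begin{definition}[Functions with Variance]
The arguments of each function symbol $F$ are divided into three possibly empty
tuples: invariant, covariant and contravariant. An \emph{$\OLP$ algebra} is an
ortholattice with an operation for each symbol, such that
$F(x,y,z)\le F(x,y',z')$ whenever $y\le y'$ and $z'\le z$.
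\end{definition}

For an argument tuple $u=(x,y,z)$, put $\hat u=(x,\neg x,y,\neg z)$. Since $\neg$
is an order-reversing involution, the variance condition says exactly that
\begin{equation}\label{eq:mono}
\hat u\le\hat v\quad\Longrightarrow\quad F(u)\le F(v).
\end{equation}

\begin{definition}[Entailment]
\emph{Terms} are built from variables, $0,1,\land,\lor,\neg$ and function
symbols. Let $A$ be a finite set of pairs of terms, called \emph{axioms}. A
\emph{model of $A$} is an $\OLP$ algebra, together with values for the variables,
such that $\val a\le\val b$ for all $(a,b)\in A$. Here $\val t$ is the value of
$t$. We write $A\models S\le T$ if $\val S\le\val T$ in every model of $A$.
\end{definition}

As in~\cite{GK25}, the axioms are \emph{ground}: a variable has a single value in
a given model. We therefore treat variables as function symbols of arity zero.

\section{Entailment Problem via a Finite Model}
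\label{sec:entailment}

Our goal is the following theorem. Time is measured on a random access machine
with unit-cost operations on pointers and symbol names. The signature is part of
the input.

\begin{theorem}[Entailment in $\OLP$ \cite{GK25}]\label{thm:main}
Given terms $S,T$ and a finite set $A$ of ground axioms, of total size $n$, one
can decide whether $A\models S\le T$ in time $O(n^2(1+|A|))$.
\end{theorem}

In this section we characterize entailment by a relation on annotated subterms.
In Section~\ref{sec:algorithm} we compute that relation.

\begin{definition}[Annotated Terms, Components]
Each term $t$ gives two \emph{annotated terms} $t^L$ and $t^R$, with values
$\val{t^L}=\val t$ and $\val{t^R}=\neg\val t$. We write $\bar p$ for $p$ with the
opposite annotation, so that $\val{\bar p}=\neg\val p$. The following table
defines \emph{conjunctions} $\alpha$ and \emph{applications} $f$, and lists their
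\emph{components} $\alpha_1,\alpha_2,\dots$ and $f_1,f_2,\dots$
\[
\begin{array}{l|l|l}
 & \text{annotated term} & \text{components}\\ \hline
\text{conjunctions} & (s\land t)^L & s^L,\ t^L\\
 & (s\lor t)^R & s^R,\ t^R\\
 & (\neg s)^L & s^R\\
 & 1^L \text{ and } 0^R & \text{none}\\ \hline
\text{applications of } F & F(\vec r,\vec s,\vec t\,)^L
 & \vec r^{\,L},\ \vec r^{\,R},\ \vec s^{\,L},\ \vec t^{\,R}
\end{array}
\]
\end{definition}

For every term $t$, exactly one of $t^L,t^R$ is a conjunction or an application,
and its components are annotated proper subterms of $t$. In every $\OLP$ algebra,
\begin{equation}\label{eq:values}
\val\alpha=\bigwedge_i\val{\alpha_i},
\qquad\qquad
\val f=F(u)\quad\text{with}\quad\hat u_i=\val{f_i}\ \text{ for all } i,
\end{equation}
where $u$ is the tuple of values of the arguments of $f$, and the empty meet
is~$1$.

Fix a finite set $N$ of terms that is closed under subterms and contains both
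sides of every axiom. Let $P=\{t^L,t^R: t\in N\}$.

\begin{definition}[Orthogonality]\label{def:rules}
Let $\perp$ be the least symmetric relation on $P$ closed under the following
rules. Here $p,q\in P$ are arbitrary, $\alpha\in P$ is a conjunction, $f,g\in P$
are applications of the same symbol, and $(a,b)\in A$.
\[
\begin{array}{l@{\qquad}lcl}
\textsc{Replace} & p\perp p & \Longrightarrow & p\perp q\\[2pt]
\textsc{Some} & \alpha_i\perp q\ \text{ for some } i & \Longrightarrow & \alpha\perp q\\[2pt]
\textsc{All} & q\perp\bar\alpha_i\ \text{ for all } i & \Longrightarrow & q\perp\bar\alpha\\[2pt]
\textsc{Mono} & g_i\perp\bar f_i\ \text{ for all } i & \Longrightarrow & g\perp\bar f\\[2pt]
\textsc{AxiomCut} & p\perp a^R\ \text{ and }\ b^L\perp q & \Longrightarrow & p\perp q
\end{array}
\]
The symbols $\bar\alpha_i$ and $\bar f_i$ denote the opposites of $\alpha_i$ and
$f_i$. For a variable $x$, the rule \textsc{Mono} has no premises and gives
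$x^L\perp x^R$.
\end{definition}

\begin{theorem}[Soundness]\label{thm:sound}
If $p\perp q$, then $\val p\le\neg\val q$ in every model of $A$.
\end{theorem}

\begin{proof}
The relation $\val p\le\neg\val q$ is symmetric, so it suffices to check that it
is closed under the rules. For \textsc{Replace}, $\val p\le\neg\val p$ gives
$\val p=\val p\land\neg\val p=0$. \textsc{Some} and \textsc{All} hold because
$\val\alpha$ is the greatest lower bound of the $\val{\alpha_i}$.
By~\eqref{eq:values}, \textsc{Mono} is~\eqref{eq:mono}. For \textsc{AxiomCut}, we
have $\val p\le\val a\le\val b\le\neg\val q$.
\end{proof}

For the converse, we build a model from $\perp$. For $U\subseteq P$, put
\[
U^\perp=\{q\in P: p\perp q\text{ for all }p\in U\},
\]
and call $U$ \emph{closed} if $U=U^{\perp\perp}$.

\begin{lemma}[Algebra of Closed Sets]\label{lem:algebra}
The closed sets, ordered by inclusion, form an $\OLP$ algebra $M$ with $1=P$,
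$U\land V=U\cap V$, $\neg U=U^\perp$ and
\begin{equation}\label{eq:F}
F(u)=\{g\in P: g\text{ is an application of }F,\
g_i\in\hat u_i\text{ for all }i\}^{\perp\perp}.
\end{equation}
\end{lemma}

\begin{proof}
The map $U\mapsto U^\perp$ reverses inclusion, and $U\subseteq U^{\perp\perp}$ by
symmetry. Hence $U^{\perp\perp\perp}=U^\perp$. So the closed sets are exactly the
sets of the form $U^\perp$, and $\neg$ is an order-reversing involution on them.
The greatest is $\emptyset^\perp=P$ and the least is $P^\perp$. Since
$U^\perp\cap V^\perp=(U\cup V)^\perp$, meets exist and are intersections. The
involution then provides joins. If $p\in U\cap U^\perp$, then $p\perp p$, so
$p\in P^\perp$ by \textsc{Replace}. Thus $U\land\neg U=0$. Finally, the set in
braces in~\eqref{eq:F} grows with $\hat u$, so~\eqref{eq:mono} holds.
\end{proof}

Equation~\eqref{eq:F} also interprets the variables, so every term has a value in
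$M$.

\begin{lemma}[Membership]\label{lem:member}
In $M$, we have $p\in\val p$ for every $p\in P$.
\end{lemma}

\begin{proof}
We use induction on the underlying term, treating both of its annotations at once.

\textbf{Case $\alpha$ and $\bar\alpha$.} We have
$\val\alpha=\bigcap_i\val{\alpha_i}$, which is $P$ if there are no components. By
induction, $\alpha_i\in\val{\alpha_i}$ and $\bar\alpha_i\in\val{\alpha_i}^\perp$.

Every $q\in\val{\alpha_i}^\perp$ satisfies $\alpha_i\perp q$, hence
$\alpha\perp q$ by \textsc{Some}. So
$\alpha\in\val{\alpha_i}^{\perp\perp}=\val{\alpha_i}$ for each $i$, that is,
$\alpha\in\val\alpha$. Every $q\in\val\alpha$ satisfies $q\perp\bar\alpha_i$ for
all $i$, hence $q\perp\bar\alpha$ by \textsc{All}. So
$\bar\alpha\in\val\alpha^\perp=\val{\bar\alpha}$.

\textbf{Case $f$ and $\bar f$.} By~\eqref{eq:values} and~\eqref{eq:F},
$\val f=G^{\perp\perp}$, where $G$ is the set of applications $g\in P$ of the
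same symbol with $g_i\in\val{f_i}$ for all $i$. By induction, $f_i\in\val{f_i}$
and $\bar f_i\in\val{f_i}^\perp$.

The former gives $f\in G\subseteq\val f$. By the latter, every $g\in G$ satisfies
$g_i\perp\bar f_i$ for all $i$, hence $g\perp\bar f$ by \textsc{Mono}. So
$\bar f\in G^\perp=\val f^\perp=\val{\bar f}$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
The algebra $M$ is a model of $A$. If $p,q\in P$ and $\val p\le\neg\val q$ in
$M$, then $p\perp q$.
\end{theorem}

\begin{proof}
Let $(a,b)\in A$. By Lemma~\ref{lem:member}, $a^R\in\val a^\perp$ and
$b^L\in\val b$. So all $p\in\val a$ and $q\in\val b^\perp$ satisfy $p\perp a^R$
and $b^L\perp q$, hence $p\perp q$ by \textsc{AxiomCut}. Thus
$\val a\subseteq\val b^{\perp\perp}=\val b$.

For the second claim, Lemma~\ref{lem:member} gives
$p\in\val p\subseteq\val q^\perp$ and $q\in\val q$, so $p\perp q$.
\end{proof}

\section{Subtyping Algorithm}
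\label{sec:algorithm}

It remains to compute $\perp$. As in~\cite{GK25}, we use unit propagation on Horn
clauses~\cite{DG84}. We bound the total length of the clauses, since an instance
of \textsc{Mono} can have many premises.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N$ be the set of subterms of $S$, $T$ and the axioms. By
Theorems~\ref{thm:sound} and~\ref{thm:complete},
\[
A\models S\le T\quad\Longleftrightarrow\quad S^L\perp T^R.
\]
We number the distinct subterms in time $O(n^2)$ by comparing all pairs of input
nodes bottom-up. We have $|P|\le 2n$. Each argument position contributes at most
two components, so the component lists have total length $O(n)$.

Take a propositional variable for each pair in $P\times P$, and write each
instance of symmetry and of the five rules as a Horn clause.
\begin{itemize}
\item Symmetry and \textsc{Replace} give $2|P|^2$ clauses of length two.
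\item For each $q$, the instances of \textsc{Some} and \textsc{All} have total
length $O(n)$.
\item For each $f$, the instances of \textsc{Mono} have total length $O(n)$.
\item \textsc{AxiomCut} gives $|P|^2|A|$ clauses of length three.
\end{itemize}
The clauses thus have total length $O(n^2(1+|A|))$ and can be listed within that
time. Their least solution is $\perp$. To find it, keep for each clause a count
of its outstanding premises. When a count is zero, mark the conclusion. When a
variable is first marked, decrement the count for each of its occurrences as a
premise. Every occurrence is handled at most once, so the time is linear in the
total length. Accept if $(S^L,T^R)$ is marked.
\end{proof}

When the algorithm rejects, $M$ is a countermodel with at most $4^n$ elements.
The proof applies unchanged to terms with shared subterms, if $n$ counts the
nodes and edges of the acyclic graph that represents them.

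\subsection{Consequences for the Sequent Calculi}

Cut elimination was not needed above, but it follows at once. In~\cite{GK25}, a
\emph{sequent} is an unordered pair of annotated terms, possibly equal. Read
$p\perp q$ as the sequent $(p,q)$. The calculus $\SCP$ consists of
\textsc{Replace}, \textsc{Some}, \textsc{All} and \textsc{Mono} over arbitrary
terms, together with three further rules:
\begin{itemize}
\item \textsc{Hyp} derives $(t^L,t^R)$;
\item \textsc{Axiom} derives $(a^L,b^R)$ for $(a,b)\in A$;
\item \textsc{Cut} derives $(p,q)$ from $(p,t^R)$ and $(t^L,q)$.
\end{itemize}
The calculus $\CFP$ has \textsc{AxiomCut} in place of \textsc{Axiom} and
\textsc{Cut}.

Only the grouping of the rules differs from~\cite{GK25}. \textsc{Some} collects
\textsc{LeftAnd} and \textsc{RightOr} (for either operand) and \textsc{LeftNot}.
\textsc{All} collects \textsc{RightAnd}, \textsc{LeftOr}, \textsc{RightNot},
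\textsc{RightTop} and \textsc{LeftBot}. \textsc{Mono} is the $F$-rule, or an
instance of \textsc{Hyp} in the case of a variable.

\begin{corollary}[Partial Cut Elimination \cite{GK25}]\label{cor:cut}
For a finite set $A$ of ground axioms and a sequent $(p,q)$, the following are
equivalent:
\begin{enumerate}
\item[(i)] $(p,q)$ is provable in $\SCP$;
\item[(ii)] $\val p\le\neg\val q$ in every model of $A$;
\item[(iii)] $(p,q)$ is provable in $\CFP$.
\end{enumerate}
The proof in \textup{(iii)} can be chosen to contain only subterms of $p$, $q$
and the axioms.
\end{corollary}

\begin{proof}
(i)$\Rightarrow$(ii). The checks in Theorem~\ref{thm:sound} apply to arbitrary
terms. The three further rules are sound by reflexivity, the axioms and
transitivity.

(ii)$\Rightarrow$(iii). Let $N$ consist of the subterms of $p$, $q$ and the
axioms. Theorem~\ref{thm:complete} gives $p\perp q$, and a derivation of this is
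a $\CFP$ proof within $N$.

(iii)$\Rightarrow$(i). An \textsc{AxiomCut} is one \textsc{Axiom} followed by two
\textsc{Cut}s.
\end{proof}

\section{Related Work}
\label{sec:related}

Deciding lattice inequalities without transitivity goes back to
Whitman~\cite{Whi41}. Schulte M\"onting~\cite{SM81} proved cut elimination for
ortholattices, and Meinander~\cite{Mei10} gave a solution of their uniform word
problem. Laurent~\cite{Lau17} introduced a calculus with exactly two formulas per
sequent, whose contraction--weakening rule is \textsc{Replace}. Guilloud and
Kun\v{c}ak obtained the bound $O(n^2(1+|A|))$ for ortholattices in~\cite{GK24} and
extended it to function symbols in~\cite{GK25}. The cut elimination proofs
in~\cite{Lau17,GK24,GP25,GK25} are syntactic, and need special care when a cut
meets a contraction. In our completeness proof, \textsc{Replace} is used once, to
check $U\land\neg U=0$, and \textsc{AxiomCut} is used once, to check the axioms.
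Neither enters the induction.

The tools we use are known. Lattices of closed sets are Birkhoff's
polarities~\cite{Bir67}, which Goldblatt~\cite{Gol74} used as a semantics for
orthologic. Lemma~\ref{lem:member} is a version of the main lemma of semantic cut
elimination, due to Maehara~\cite{Mae91} and Okada~\cite{Oka02} and developed
algebraically in~\cite{BJO04,GJ13}. Grouping the connectives by components is
Smullyan's uniform notation~\cite{Smu68}. Equation~\eqref{eq:F} adapts the usual
extension of a partial monotone function, which joins the known values below the
argument. Extensions of partial functions also underlie locality results for
monotone functions~\cite{SS05}.

The closest semantic treatment we know is that of Greco, Jipsen, Liang,
Palmigiano and Tzimoulis~\cite{GJLPT}. They prove cut elimination and finite
model properties for display calculi, with orthologic among their examples. Their
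setting has structural connectives, residuals and analytic axiom schemes, and its
operations preserve or reverse joins or meets. Theorem~\ref{thm:main} concerns
operations subject only to variance, arbitrary ground axioms, and a specific time
bound. What we add is the observation that the semantic method handles this
setting directly on the $2n$ or fewer annotated subterms of the input, so that
the relation defining the model is the one the algorithm computes.

\section{Conclusions}

We have reproved that entailment from ground axioms in $\OLP$ is decidable in
time $O(n^2(1+|A|))$, and recovered partial cut elimination. Each of the five
rules is used exactly once in the completeness proof. \textsc{Replace} makes the
closed sets an ortholattice. \textsc{Some}, \textsc{All} and \textsc{Mono} place
each annotated subterm in its own value. \textsc{AxiomCut} makes the axioms true.

\begin{thebibliography}{99}

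\bibitem{BJO04} F.~Belardinelli, P.~Jipsen and H.~Ono.
Algebraic aspects of cut elimination.
\emph{Studia Logica} 77 (2004), 209--240.

\bibitem{Bir67} G.~Birkhoff.
\emph{Lattice Theory}, third edition. American Mathematical Society, 1967.

\bibitem{DG84} W.~F. Dowling and J.~H. Gallier.
Linear-time algorithms for testing the satisfiability of propositional Horn
formulae. \emph{Journal of Logic Programming} 1 (1984), 267--284.

\bibitem{GJ13} N.~Galatos and P.~Jipsen.
Residuated frames with applications to decidability.
\emph{Transactions of the American Mathematical Society} 365 (2013), 1219--1249.

\bibitem{Gol74} R.~I. Goldblatt.
Semantic analysis of orthologic.
\emph{Journal of Philosophical Logic} 3 (1974), 19--35.

\bibitem{GJLPT} G.~Greco, P.~Jipsen, F.~Liang, A.~Palmigiano and A.~Tzimoulis.
Algebraic proof theory for LE-logics. arXiv:1808.04642, 2018.

\bibitem{GK24} S.~Guilloud and V.~Kun\v{c}ak.
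Orthologic with axioms.
\emph{Proceedings of the ACM on Programming Languages} 8, POPL (2024).
arXiv:2307.07569.

\bibitem{GK25} S.~Guilloud and V.~Kun\v{c}ak.
Orthologic type systems. arXiv preprint, July 2025.

\bibitem{GP25} S.~Guilloud and C.~Pit-Claudel.
Verified and optimized implementation of orthologic proof search.
In \emph{Computer Aided Verification (CAV)}, 2025. arXiv:2501.09418.

\bibitem{Lau17} O.~Laurent.
Focusing in orthologic.
\emph{Logical Methods in Computer Science} 13(3:6) (2017), 1--25.

\bibitem{Mae91} S.~Maehara.
Lattice-valued representation of the cut-elimination theorem.
\emph{Tsukuba Journal of Mathematics} 15 (1991), 509--521.

\bibitem{Mei10} A.~Meinander.
A solution of the uniform word problem for ortholattices.
\emph{Mathematical Structures in Computer Science} 20 (2010), 625--638.

\bibitem{Oka02} M.~Okada.
A uniform semantic proof for cut-elimination and completeness of various first
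and higher order logics. \emph{Theoretical Computer Science} 281 (2002), 471--498.

\bibitem{SM81} J.~Schulte M\"onting.
Cut elimination and word problems for varieties of lattices.
\emph{Algebra Universalis} 12 (1981), 290--321.

\bibitem{Smu68} R.~M. Smullyan.
\emph{First-Order Logic}. Springer, 1968.

\bibitem{SS05} V.~Sofronie-Stokkermans.
Hierarchic reasoning in local theory extensions.
In \emph{Automated Deduction (CADE-20)}, 2005.

\bibitem{Whi41} P.~M. Whitman.
Free lattices. \emph{Annals of Mathematics} 42 (1941), 325--330.

\end{thebibliography}

\end{document}
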